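\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{A Kalman-type theorem for $k$-contraction in Lurie~systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a version of Kalman's conjecture for $k$-contraction of Lurie systems, with constants that do not depend on the state dimension~$n$. Suppose that the linear part has at most~$p$ inputs and~$p$ outputs, and that the closed loop is $k$-contractive for every constant complex gain of norm at most~$9\sqrt p$. Then, for~$24k\le\ell\le n$, it is $\ell$-contractive for every time-varying nonlinearity whose Jacobian has norm at most one. Any radius larger than one may replace~$9\sqrt p$ if~$24$ is replaced by a constant depending on the radius and on~$p$. For an absolute constant the order~$\sqrt p$ is optimal, and real gains do not suffice. The proof rests on two results about the compound Riccati inequality of Ofir, Ovseevich and Margaliot. One is a necessary and sufficient frequency-domain condition for its solvability, which extends the bounded real lemma to every~$k$. The other bounds the smallest feasible~$k$ from both sides by areas under Bode magnitude plots. For networks of identical single-input single-output nodes, the constants are also independent of the number of nodes.
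\end{abstract}

\begin{keyword}
Absolute stability, Kalman conjecture, contraction theory, compound matrices, bounded real lemma, Bode integral.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Let the real linear time-invariant~(LTI) system
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with~$x\in\R^n$, $u\in\R^m$, $y\in\R^q$ and transfer function~$G(s):=C(sI-A)^{-1}B$, be driven by the feedback~$u=-\Phi(t,y)$. This yields the Lurie system
\be\label{eq:lurie}
\dot x=Ax-B\Phi(t,Cx).
\ee
We call~$\Phi$ \emph{admissible} if it is continuously differentiable and its Jacobian~$J_\Phi:=\partial\Phi/\partial y$ satisfies~$\|J_\Phi\|_2\le1$ everywhere.

Kalman conjectured that, for a scalar time-invariant~$\Phi$, stability of~\eqref{eq:lurie} can be verified by testing constant real gains only. This is false~\citep{barabanov}, but it becomes true if complex gains are tested as well. Indeed, $A-BKC$ is Hurwitz for all complex~$K$ with~$\|K\|_2\le1$ if and only if~$A$ is Hurwitz and~$\|G\|_\infty<1$~\citep{hp}. By the bounded real lemma, this is equivalent to the solvability of an algebraic Riccati inequality~(ARI), whose solution makes~\eqref{eq:lurie} contractive for every admissible~$\Phi$. Thus an eigenvalue test, a frequency-domain condition and a Riccati inequality all say the same thing.

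Systems with several equilibria, or with more complicated attractors, are not contractive. They may still be \emph{$k$-contractive}, meaning that their flow shrinks $k$-dimensional volumes exponentially~\citep{muldowney,wu}. In the time-invariant case this bounds the Hausdorff dimension of compact invariant sets by~$k$~\citep{douady,smith}, and for~$k=2$ it forces bounded solutions to converge to equilibria~\citep{li}. \citet{oom22,oom24} found a Riccati inequality, the \emph{$k$-ARI}, that guarantees $k$-contraction of~\eqref{eq:lurie}. They noted that for~$k=1$ the bounded real lemma decides its solvability. For~$k>1$ their work leaves open when the $k$-ARI is solvable, and how it relates to~$G$ or to the eigenvalues of~$A-BKC$.

Other approaches to $k$-contraction address different questions. The frequency-domain estimate of \citet{smith} involves~$n$ and the trace of the Jacobian. Dominance theory~\citep{miranda} and the nonlinear conditions of \citet{cecilia} use indefinite quadratic forms, and require a spectral splitting common to all the Jacobians. \citet{anikushin} obtains sufficient conditions by applying the frequency theorem on the $k$th exterior power of the state space. \citet{obm} give a small-gain condition for~$k=2$. \citet{mp} characterize volume contraction of a given autonomous system on a compact set by means of state-dependent metrics. We know of no earlier converse theorem for the $k$-ARI with~$k>1$, and of no dimension-free passage from $k$-contraction under constant gains to volume contraction of~\eqref{eq:lurie}.

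This paper connects the three tests for every~$k$. Let~$p:=\max\{m,q\}$. Our main result, Thm.~\ref{thm:kalman}, shows that if~$\dot x=(A-BKC)x$ is $k$-contractive for all complex~$K$ with~$\|K\|_2\le9\sqrt p$, then the $\ell$-ARI is solvable whenever~$24k\le\ell\le n$. No spectral gap is assumed. Any radius~$R>1$ works as well, with a constant depending only on~$R$ and~$p$. Unlike the case~$k=1$, some loss is unavoidable: an absolute constant requires a radius of order~$\sqrt p$ (Prop.~\ref{prop:sharp}).

The proof goes through the frequency domain. Thm.~\ref{thm:brl} is an exact bounded real lemma for the $k$-ARI. It shows that the only obstructions to solvability are dynamic LTI feedbacks that push too many closed-loop poles too far to the right. Thm.~\ref{thm:area} compares the effect of the worst such feedback with the area of the Bode magnitude plot above~$0$~dB. Finally, a random constant gain recovers this area on average. We then apply these results to networked systems.

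Our notation is as follows. $M^T$ is the transpose and~$M^*$ the conjugate transpose of~$M$. Singular values are ordered as~$\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and~$\|M\|_2:=\sigma_1(M)$. Eigenvalues~$\lambda_j(M)$ are repeated by multiplicity and ordered by decreasing real part. The symbols~$\succ$ and~$\succeq$ refer to the order on Hermitian matrices, and~$|\cdot|_2$ is the Euclidean norm. We write~$t_+:=\max\{t,0\}$, $\log^+t:=(\log t)_+$, $\ii:=\sqrt{-1}$, and~$[i,j]:=\{i,\dots,j\}$ for integers~$i\le j$.

Section~\ref{sec:prelim} collects the tools that we need. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:app} describes the application.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrix compounds and the $k$-ARI}
Let~$M\in\C^{n\times n}$ and~$k\in[1,n]$. The multiplicative compound~$M^{(k)}$ is the matrix of minors of order~$k$ of~$M$, and the additive compound is~$M^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon M)^{(k)}|_{\varepsilon=0}$. The eigenvalues of~$M^{[k]}$ are the sums of~$k$ eigenvalues of~$M$ with distinct indices~\citep{muldowney}. For~$\rho\in\R$, define
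\begin{align*}
\Lambda_k(M)&:=\sum_{j=1}^k\re\lambda_j(M),\qquad \Lambda_0(M):=0,\\
E_\rho(M)&:=\sum_{j=1}^n(\re\lambda_j(M)+\rho)_+ .
\end{align*}
Then~$\dot x=Mx$ is $k$-contractive if and only if~$M^{[k]}$ is Hurwitz, that is, $\Lambda_k(M)<0$. The number~$E_0(M)$ is a common measure of instability. Its worst case under polytopic uncertainty was studied by \citet{chesi}. The definitions give
\begin{align}
E_\rho(M)&=\max_{j\in[0,n]}(\Lambda_j(M)+j\rho),\label{eq:Emax}\\
\Lambda_k(M)&=\min_{\rho\in\R}(E_\rho(M)-k\rho),\label{eq:Lmin}
\end{align}
the minimum being attained at~$\rho=-\re\lambda_k(M)$. If~$S$ is Hermitian, then
\be\label{eq:support}
E_0(S)=\max\{\tr(SX): 0\preceq X\preceq I\}.
\ee
A maximizer~$X$ acts as the identity on the positive spectral subspace of~$S$, and vanishes on the negative one.

For a real~$Q\succ0$ and~$P:=Q^2$, the $k$-ARI reads
\begin{multline}\label{eq:kari}
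P^{(k)}A^{[k]}+(A^{[k]})^TP^{(k)}+\eta P^{(k)}\\
+Q^{(k)}\big(QBB^TQ+Q^{-1}C^TCQ^{-1}\big)^{[k]}Q^{(k)}\preceq0 .
\end{multline}
We call it \emph{solvable} if it holds for some~$Q\succ0$ and~$\eta>0$. In that case~\eqref{eq:lurie} is $k$-contractive with rate~$\eta/2$ with respect to the norm~$|Q^{(k)}z|_2$, for every admissible~$\Phi$~\citep[Thm.~1]{oom22}. Put
\begin{multline*}
S(Q):=\tfrac12\big(QAQ^{-1}+Q^{-1}A^TQ\\+QBB^TQ+Q^{-1}C^TCQ^{-1}\big).
\end{multline*}
As observed in the same paper, \eqref{eq:kari} is equivalent to~$2\Lambda_k(S(Q))\le-\eta$. We introduce the function
\[
h(\rho):=\inf_{Q\succ0}E_\rho(S(Q))\ge0 .
\]
Infima of this kind over metrics also appear in the theory of restoration entropy~\citep{kawan}. By~\eqref{eq:Lmin},
\be\label{eq:rate}
\inf_{Q\succ0}\Lambda_k(S(Q))=\inf_{\rho\in\R}(h(\rho)-k\rho).
\ee
Hence the $k$-ARI is solvable if and only if
\be\label{eq:crit}
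h(\rho)<k\rho\quad\text{for some }\rho>0 .
\ee

\subsection{Linear feedback}
Let~$\cB_\rho$ be the set of rational~$m\times q$ matrix functions~$\Delta$, with complex coefficients allowed, such that~$\|\Delta(s)\|_2\le1$ whenever~$\re s>-\rho$. Such a~$\Delta$ is proper, and its poles lie in~$\re s<-\rho$. If~$(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ is a minimal realization, then the feedback~$u=-z\Delta y$, with~$z\in\C$, has the closed-loop matrix
\be\label{eq:cl}
\cA_{z\Delta}:=\begin{bmatrix}A-zBD_\Delta C&-zBC_\Delta\\ B_\Delta C&A_\Delta\end{bmatrix}.
\ee
A Schur complement gives~$\det(sI-\cA_\Delta)=\det(sI-A_\Delta)\chi_\Delta(s)$, where
\begin{align}
\chi_\Delta(s)&:=\det(sI-A+B\Delta(s)C)\nonumber\\
&\phantom{:}=\det(sI-A)\det(I+\Delta(s)G(s)).\label{eq:chi}
\end{align}
Thus~$E_\rho(\cA_\Delta)$ is the sum of~$\re s+\rho$ over the zeros of~$\chi_\Delta$ in~$\re s>-\rho$. Any realization of~$\Delta$ with no eigenvalues in this open half-plane gives the same value.

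We will use two normalizations. Replacing~$A$ by~$A+\rho I$ and~$\Delta(s)$ by~$\Delta(s-\rho)$ reduces statements about a fixed~$\rho$ to the case~$\rho=0$. Appending zero columns to~$B$ or zero rows to~$C$ gives~$m=q=p$. This changes neither~$S(Q)$, nor the nonzero singular values of~$G$, nor the functions~$\chi_\Delta$ obtainable under a given norm bound on~$\Delta$.

\subsection{Subharmonic functions}
The following facts can be found in~\citet{ransford}. Vesentini's theorem states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Apply it to~$\exp(M(z)^{[j]})$, with~$M(z)$ holomorphic. It follows that the continuous function~$\Lambda_j(M(z))$ is subharmonic, and by~\eqref{eq:Emax} so is~$E_\rho(M(z))$.

Let~$\langle v\rangle_r$ denote the mean of a function~$v$ on the circle~$|z|=r$. If~$v\ge0$ is subharmonic on~$\C$, then bounding the Poisson kernel gives
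\be\label{eq:poisson}
v(1)\le\frac{r+1}{r-1}\langle v\rangle_r\quad\text{for all }r>1 .
\ee
For a square matrix~$M$, let~$\cL(M):=\sum_j\log^+|\lambda_j(M)|$. Jensen's formula gives
\be\label{eq:jensen}
\big\langle\log|\det(I+zM)|\big\rangle_r=\cL(rM),
\ee
and Weyl's product inequalities~\citep[Sec.~3.3]{horn} give
\be\label{eq:weyl}
\cL(M)\le\sum_j\log^+\sigma_j(M).
\ee

\section{Main results}\label{sec:main}
Our main result deduces volume contraction of~\eqref{eq:lurie} from the eigenvalues of the loops with constant gains.

\begin{Theorem}\label{thm:kalman}
For every~$R>1$ and every integer~$p\ge1$ there is a constant~$c=c(R,p)$ with the following property. Let~$\max\{m,q\}=p$ and~$k\in[1,n]$, and suppose that
\be\label{eq:hyp}
\begin{gathered}
(A-BKC)^{[k]}\text{ is Hurwitz}\\
\text{for all }K\in\C^{m\times q}\text{ with }\|K\|_2\le R .
\end{gathered}
\ee
Then the $\ell$-ARI is solvable for every integer~$\ell$ with~$ck\le\ell\le n$. In particular, \eqref{eq:lurie} is $\ell$-contractive for all admissible~$\Phi$, with a common rate and a common scaled Euclidean norm. If~$R\ge9\sqrt p$, then one may take~$c=24$.
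\end{Theorem}

\begin{Remark}
The theorem has content only when~$n\ge ck$, so it is a statement about large systems. For example, if~\eqref{eq:hyp} holds with~$R=9\sqrt p$, and~$\Phi$ is admissible and time-invariant, then every compact invariant set of~\eqref{eq:lurie} has Hausdorff dimension at most~$24k$, however large~$n$ is.
\end{Remark}

Both the factor~$\sqrt p$ and the use of complex gains are necessary. This concerns contraction itself, and not only its verification by the ARI.

\begin{Proposition}\label{prop:sharp}
Fix~$R>1$.

(a) Let~$p\ge40R^2$ be a multiple of~$4$, and let~$k:=\lfloor4pR^2\rfloor+1$. There is a system with~$m=q=p$ and~$n=p^2/4$ that satisfies~\eqref{eq:hyp}, but is not $(p^2/8)$-contractive for some admissible~$\Phi$. Hence~$c(R,p)>p/(40R^2)$.

(b) For every~$n\ge2$ there is a system with~$m=q=1$ such that~$A-BKC$ is Hurwitz for all real~$K$ with~$|K|\le R$, but~\eqref{eq:lurie} is not $(n-1)$-contractive for some admissible~$\Phi$.
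\end{Proposition}

The next two theorems apply to every~$k$, including~$k=2$. For~$\rho\in\R$ and~$r>0$, define
\[
a(\rho,r):=E_\rho(A)+\frac1{2\pi}\int_{\R}\sum_j\log^+\sigma_j\big(rG(\ii\omega-\rho)\big)\,d\omega .
\]
The integral is the area above~$0$~dB in the singular value Bode plot of~$rG(s-\rho)$, drawn with natural logarithms and a linear frequency axis. It is finite, since~$G$ is strictly proper and its poles produce only logarithmic singularities. Let
\[
\delta(r):=\inf_{\rho>0}a(\rho,r)/\rho .
\]

\begin{Theorem}\label{thm:area}
For all~$\rho\in\R$ and~$r>1$,
\be\label{eq:area}
a(\rho,1)\le h(\rho)\le\frac{r+1}{r-1}\,a(\rho,r).
\ee
Consequently, for~$k\in[1,n]$, the $k$-ARI is solvable if~$k>\frac{r+1}{r-1}\delta(r)$ for some~$r>1$, and only if~$k>\delta(1)$.
\end{Theorem}

\begin{Remark}
If~$A$ is Hurwitz and~$\|G\|_\infty<1$, then~$a(\rho,r)=0$ for small~$\rho>0$ and~$r$ close to~$1$, so Thm.~\ref{thm:area} contains the small-gain condition for contraction. When that condition fails, the theorem converts the area of the violation into an order of contraction.
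\end{Remark}

Both theorems rely on an exact formula for~$h$.

\begin{Theorem}\label{thm:brl}
(a) For every~$\rho\in\R$,
\be\label{eq:dual}
h(\rho)=\max_{\Delta\in\cB_\rho}E_\rho(\cA_\Delta),
\ee
and the maximum is attained by a~$\Delta$ with real coefficients and McMillan degree at most~$n-1$. Thus, for~$k\in[1,n]$, the $k$-ARI is solvable if and only if there is a~$\rho>0$ such that
\[
\sum_j\Big(1+\frac{\re\lambda_j(\cA_\Delta)}{\rho}\Big)_+<k\quad\text{for all }\Delta\in\cB_\rho .
\]

(b) Suppose that~$(A,B,C)$ is minimal. Then~$h(\rho)$ is the supremum of~$\sum_{j=1}^N(\re s_j+\rho)$ over all~$N\in[0,n]$ and all points~$s_1,\dots,s_N$ in~$\re s>-\rho$, other than poles of~$G$, for which there are~$v_1,\dots,v_N\in\C^m$ with
\be\label{eq:pick}
\left[\frac{v_i^*\big(G(s_i)^*G(s_j)-I\big)v_j}{\bar s_i+s_j+2\rho}\right]_{i,j=1}^N\succ0 .
\ee
\end{Theorem}

\begin{Remark}
Part~(b) and~\eqref{eq:crit} characterize solvability of the $k$-ARI in terms of~$G$ alone. For~$N=1$, a vector satisfying~\eqref{eq:pick} exists exactly when~$\|G(s_1)\|_2>1$. So the classical bounded real lemma examines~$G$ at one point at a time, whereas the $k$-ARI examines a Pick matrix built from several points. Constant gains do not suffice in~\eqref{eq:dual}; see Example~\ref{ex:gap}.
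\end{Remark}

We prove the three theorems in reverse order, and then Prop.~\ref{prop:sharp}.

\subsection{Proof of Thm.~\ref{thm:brl}}
We may assume that~$\rho=0$. The link between metrics and feedbacks is the pair of equations
\be\label{eq:pair}
\begin{aligned}
VF&=AV+BU,\\
F^*Y+YF&=V^*C^TCV-U^*U,
\end{aligned}
\ee
where~$F,Y\in\C^{N\times N}$, $V\in\C^{n\times N}$ and~$U\in\C^{m\times N}$.

\begin{Lemma}\label{lem:weak}
If~\eqref{eq:pair} holds with~$Y\succeq0$ and~$V^*V+Y\succ0$, then~$\re\tr F\le h(0)$.
\end{Lemma}
\begin{pf}
Fix~$Q\succ0$, and let~$P:=Q^2$ and~$\Gamma:=V^*PV+Y\succ0$. By~\eqref{eq:pair},
\begin{multline*}
F^*\Gamma+\Gamma F=2V^*QS(Q)QV\\-(U-B^TPV)^*(U-B^TPV).
\end{multline*}
Multiplying by~$\Gamma^{-1}$ and taking traces gives~$\re\tr F\le\tr(S(Q)X)$, where~$X:=QV\Gamma^{-1}V^*Q$. Since~$V^*PV\preceq\Gamma$, we have~$0\preceq X\preceq I$. Now apply~\eqref{eq:support} and take the infimum over~$Q$. \qed
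\end{pf}

\begin{Lemma}\label{lem:upper}
$E_0(\cA_\Delta)\le h(0)$ for every~$\Delta\in\cB_0$.
\end{Lemma}
\begin{pf}
Consider an invariant subspace of~$\cA_\Delta$ on which all the eigenvalues have positive real parts. Choosing a basis gives
\be\label{eq:inv}
\cA_\Delta\begin{bmatrix}V\\Z\end{bmatrix}=\begin{bmatrix}V\\Z\end{bmatrix}F,
\ee
with~$-F$ Hurwitz. Let~$U:=-(D_\Delta CV+C_\Delta Z)$ and
\be\label{eq:Y}
Y:=\int_{-\infty}^0e^{F^*t}(V^*C^TCV-U^*U)e^{Ft}\,dt .
\ee
Then~\eqref{eq:pair} holds. Fix~$w\in\C^N$, and feed the stable system~$\Delta$ with the input that equals~$CVe^{Ft}w$ for~$t\le0$ and vanishes for~$t>0$. By~\eqref{eq:inv}, for~$t\le0$ its state is~$Ze^{Ft}w$ and its output is~$-Ue^{Ft}w$. The $L_2$ gain of~$\Delta$ is at most one, so~$w^*Yw\ge0$.

Suppose that~$Vw=0$ and~$Yw=0$. Evaluating the quadratic forms in the second equation of~\eqref{eq:pair} at~$w$ gives~$Uw=0$. The two equations then give~$VFw=0$ and~$YFw=0$. Thus~$\ker V\cap\ker Y$ is $F$-invariant. If it were nonzero, it would contain an eigenvector~$w$ of~$F$. By~\eqref{eq:inv}, $Zw\ne0$ would be an eigenvector of~$A_\Delta$ with the same eigenvalue. This is impossible because~$A_\Delta$ is Hurwitz. Hence~$V^*V+Y\succ0$, and Lemma~\ref{lem:weak} applies. For the whole unstable subspace, $\re\tr F=E_0(\cA_\Delta)$. \qed
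\end{pf}

The next lemma turns an optimal metric into a worst-case feedback. Extracting a frequency-domain obstruction from a dual matrix follows the spirit of \citet{rantzer}. The passage from a Lyapunov equation to a lossless system is standard in rational interpolation~\citep{ball}.

\begin{Lemma}\label{lem:strong}
Suppose that~$m=q$, that~$h(0)>0$, and that the infimum defining~$h(0)$ is attained. Then there is a real~$\Delta\in\cB_0$ of degree at most~$n-1$ such that~$E_0(\cA_\Delta)=h(0)$ and~$\chi_\Delta$ has at most~$n$ zeros in~$\re s>0$.
\end{Lemma}
\begin{pf}
Let~$Q_0$ be a minimizer, and use~$Q_0x$ as the new state. The new~$S(Q)$ is orthogonally similar to the old~$S((Q_0Q^2Q_0)^{1/2})$, by the polar decomposition of~$QQ_0$. We may therefore assume that~$Q_0=I$. Write~$S:=S(I)$ and
\[
M:=A-A^T+BB^T-C^TC,
\]
so that~$A+BB^T=S+M/2$. For real symmetric~$H$,
\[
S(I+H)=S+\tfrac12(HM+M^TH)+O(\|H\|_2^2).
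\]
By~\eqref{eq:support}, $E_0$ is convex and Lipschitz on symmetric matrices. So the convex function~$H\mapsto E_0(S+\frac12(HM+M^TH))$ has nonnegative directional derivatives at~$0$, and is minimal there. The chain rule for subdifferentials~\citep[Thm.~23.9]{rockafellar} gives a real maximizer~$X$ in~\eqref{eq:support} with~$\tr(X(HM+M^TH))=0$ for all such~$H$. Thus
\be\label{eq:kkt}
MX+XM^T=0,\qquad SX=XSX,
\ee
where the second identity holds for every maximizer.

Write~$X=VV^T$, with~$V\in\R^{n\times N}$ of rank~$N$. The first identity in~\eqref{eq:kkt} shows that the range of~$V$ is $M$-invariant, say~$MV=VM_1$, and then that~$M_1+M_1^T=0$. The second gives~$SV=V(V^TSV)$. Define
\begin{gather*}
F:=V^TSV+M_1/2,\qquad U:=B^TV,\\
Y:=I-V^TV\succeq0 .
\end{gather*}
Then~$\tr F=\tr(SX)=h(0)$ and~$VF=(A+BB^T)V$. Also,
\begin{align*}
F^TY+YF&=2V^TSV-V^T(A+A^T+2BB^T)V\\
&=V^TC^TCV-U^TU .
\end{align*}
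So~\eqref{eq:pair} holds. As~$h(0)>0$, the matrix~$X$ has the eigenvalue~$1$, and hence~$Y$ has rank at most~$N-1\le n-1$.

We now construct~$\Delta$. Write~$Y=Z^TZ$, with~$Z$ real and of full row rank. (If~$Y=0$, then~$Z$ has no rows and~$\Delta$ will be constant.) By~\eqref{eq:pair}, $|CVw|_2=|Uw|_2$ for all~$w\in\ker Z$. Since~$m=q$, there is an orthogonal~$D_\Delta$ such that~$D_\Delta CV+U$ vanishes on~$\ker Z$. Therefore
\be\label{eq:out}
-U=D_\Delta CV+C_\Delta Z
\ee
for some real~$C_\Delta$. Let~$B_\Delta:=-C_\Delta^TD_\Delta$ and~$T:=ZF-B_\Delta CV$. Substituting~\eqref{eq:out} in the second equation of~\eqref{eq:pair} yields
\[
Z^TT+T^TZ=-Z^TC_\Delta^TC_\Delta Z .
\]
As~$Z^T$ is injective, $T$ vanishes on~$\ker Z$. So~$T=A_\Delta Z$ for a real~$A_\Delta$, and~$A_\Delta+A_\Delta^T=-C_\Delta^TC_\Delta$. In particular, $A_\Delta$ has no eigenvalues in~$\re s>0$.

Let~$\Delta$ be the transfer function of~$(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$. For~$\re s>0$, $y\in\C^q$ and~$\xi:=(sI-A_\Delta)^{-1}B_\Delta y$,
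\[
|y|_2^2-|\Delta(s)y|_2^2=2\re\xi^*(A_\Delta\xi+B_\Delta y)=2|\xi|_2^2\re s ,
\]
so~$\Delta\in\cB_0$. By construction, \eqref{eq:inv} holds for this realization. Hence
\[
E_0(\cA_\Delta)\ge E_0(F)\ge\tr F=h(0).
\]
By Lemma~\ref{lem:upper} these are equalities. So the eigenvalues of~$F$ account for all the zeros of~$\chi_\Delta$ in~$\re s>0$, and there are at most~$n$ of them. \qed
\end{pf}

We can now complete the proof of Thm.~\ref{thm:brl}.
\begin{pf}
(a) By Lemma~\ref{lem:upper}, it suffices to attain the value~$h(0)$. If~$h(0)=0$, take~$\Delta=0$. Otherwise, assume that~$m=q=p$, and for~$\varepsilon\in(0,1)$ replace~$B$ and~$C$ by
\[
B_\varepsilon:=\begin{bmatrix}B&\varepsilon I_n\end{bmatrix},\qquad
C_\varepsilon:=\begin{bmatrix}C\\ \varepsilon I_n\end{bmatrix}.
\]
This replaces~$S(Q)$ by~$S_\varepsilon(Q):=S(Q)+\frac{\varepsilon^2}2(Q^2+Q^{-2})$. The infimum~$h_\varepsilon$ of~$E_0(S_\varepsilon(Q))$ is at least~$h(0)$. It is attained, because
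\[
E_0(S_\varepsilon(Q))\ge\tr S_\varepsilon(Q)\ge\tr A+\tfrac{\varepsilon^2}2\tr(Q^2+Q^{-2}).
\]
Let~$\Delta_\varepsilon$ be the feedback provided by Lemma~\ref{lem:strong}.

By Montel's theorem, $\Delta_\varepsilon$ converges locally uniformly in~$\re s>0$ along some sequence~$\varepsilon\to0$. Let~$\Delta$ be the leading~$p\times p$ block of the limit. It is real for real~$s$, and has norm at most one. By Kronecker's theorem, a matrix function analytic at~$s=1$ is rational of degree at most~$n-1$ exactly when the block Hankel matrix of its Taylor coefficients of positive order has rank at most~$n-1$. This condition passes to limits. So~$\Delta\in\cB_0$, and its degree is at most~$n-1$.

The functions~$\det(sI-A+B_\varepsilon\Delta_\varepsilon(s)C_\varepsilon)$ converge locally uniformly in~$\re s>0$ to~$\chi_\Delta\not\equiv0$. Each has at most~$n$ zeros there, all of modulus at most~$\|A\|_2+\|B_\varepsilon\|_2\|C_\varepsilon\|_2$. By Hurwitz's theorem, some of these zeros converge to the zeros of~$\chi_\Delta$ in~$\re s>0$, with the correct multiplicities, and the real parts of the others tend to zero. Hence~$E_0(\cA_\Delta)=\lim h_\varepsilon\ge h(0)$, and~$\chi_\Delta$ has at most~$n$ zeros in~$\re s>0$. This proves~\eqref{eq:dual}. The solvability criterion follows from~\eqref{eq:crit}.

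(b) Given points and vectors satisfying~\eqref{eq:pick}, let~$Y$ be the matrix in~\eqref{eq:pick} and~$F:=\diag(s_1,\dots,s_N)$. Let~$U$ and~$V$ have the columns~$v_j$ and~$(s_jI-A)^{-1}Bv_j$, respectively. Then~\eqref{eq:pair} holds, so~$\sum_j\re s_j\le h(0)$ by Lemma~\ref{lem:weak}.

For the converse, assume that~$h(0)>0$, and take the~$\Delta$ constructed in~(a). For~$\tau<1$ close to~$1$, the matrix~$\cA_{\tau\Delta}$ has~$N\le n$ eigenvalues in~$\re s>0$ whose real parts have a sum as close to~$h(0)$ as we wish. Form~$F,V,U,Y$ from their invariant subspace, as in the proof of Lemma~\ref{lem:upper}. The gain of~$\tau\Delta$ is less than one. Thus~$w^*Yw=0$ forces both~$CVe^{Ft}w$ and~$Ue^{Ft}w$ to vanish identically. Observability then gives~$Vw=0$, and so~$w=0$ because~$V^*V+Y\succ0$. Hence~$Y\succ0$.

The linear map~$(V,U)\mapsto VF-AV-BU$ is onto. Indeed, a matrix~$W$ orthogonal to its range satisfies~$FW^*=W^*A$ and~$W^*B=0$, so~$W=0$ by controllability. Therefore, after a small perturbation of~$F$, the first equation of~\eqref{eq:pair} can be restored by a small perturbation of~$(V,U)$. The matrix~\eqref{eq:Y} remains positive definite. Choose the perturbed~$F$ to have distinct eigenvalues~$s_j$, none of them an eigenvalue of~$A$. In a basis of eigenvectors of~$F$, \eqref{eq:pair} says that~$Y$ is the matrix in~\eqref{eq:pick}, with~$v_j$ the columns of~$U$. \qed
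\end{pf}

\subsection{Proof of Thm.~\ref{thm:area}}
We need a form of Bode's sensitivity integral~\citep{freudenberg}, averaged over the phase of the loop gain.

\begin{Lemma}\label{lem:mean}
Let~$\Delta\in\cB_\rho$ and~$v(z):=E_\rho(\cA_{z\Delta})$. Then~$v$ is nonnegative and subharmonic on~$\C$, and for every~$r>0$,
\[
\langle v\rangle_r=E_\rho(A)+\frac1{2\pi}\int_\R\cL\big(r(\Delta G)(\ii\omega-\rho)\big)\,d\omega .
\]
\end{Lemma}
\begin{pf}
Subharmonicity holds because~\eqref{eq:cl} is affine in~$z$. Assume that~$\rho=0$. Uniformly for~$\lambda$ in bounded subsets of~$\C$,
\[
(\re\lambda)_+=\frac{\re\lambda}2+\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^T\log\frac{|\ii\omega-\lambda|}{|\omega|}\,d\omega .
\]
Indeed, for real~$\lambda$ this is the identity~$\int_\R\log(1+\lambda^2/\omega^2)\,d\omega=2\pi|\lambda|$, and adding an imaginary part to~$\lambda$ changes the truncated integral by~$O(1/T)$. Sum over the eigenvalues of~$\cA_{z\Delta}$, subtract the same sum for~$z=0$, and use~\eqref{eq:chi}. This gives
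\begin{multline*}
v(z)=E_0(A)-\tfrac12\re\big(z\tr(BD_\Delta C)\big)\\
+\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^T\log\big|\det(I+z(\Delta G)(\ii\omega))\big|\,d\omega,
\end{multline*}
uniformly on~$|z|=r$. The trace term has mean zero on this circle. For fixed~$T$ the integrand is bounded above by an integrable function of~$\omega$, so we may average under the integral sign and apply~\eqref{eq:jensen}. \qed
\end{pf}

We now prove Thm.~\ref{thm:area}.
\begin{pf}
Assume that~$\rho=0$. Let~$\Delta$ attain the maximum in~\eqref{eq:dual}, so that~$v(1)=h(0)$ in Lemma~\ref{lem:mean}. On the imaginary axis~$\sigma_j(\Delta G)\le\sigma_j(G)$, so~\eqref{eq:weyl} gives~$\langle v\rangle_r\le a(0,r)$. The upper bound in~\eqref{eq:area} follows from~\eqref{eq:poisson}.

For the lower bound, let~$\Xi$ be the adjoint of the partial isometry in the polar decomposition of~$G(\ii\omega)$. It is a measurable function of~$\omega$, with~$\|\Xi\|_2\le1$ and~$\Xi G=(G^*G)^{1/2}$. The map~$\zeta=(1-s)/(1+s)$ takes the right half-plane onto the unit disc, and we use it to regard~$\Xi$ as a function on the unit circle. Its Fej\'er means~$\Xi_l$ are trigonometric polynomials of degree at most~$l$. They have norm at most one, and converge to~$\Xi$ almost everywhere.

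The function~$\Delta_l:=\zeta^l\Xi_l(\zeta)$ is a polynomial in~$\zeta$, so~$z\Delta_l\in\cB_0$ whenever~$|z|=1$. On the imaginary axis~$\cL(\Delta_lG)=\cL(\Xi_lG)$. Lemmas~\ref{lem:upper} and~\ref{lem:mean} therefore give
\[
h(0)\ge E_0(A)+\frac1{2\pi}\int_\R\cL(\Xi_lG)\,d\omega .
\]
The integrand converges almost everywhere to~$\sum_j\log^+\sigma_j(G)$, and Fatou's lemma yields~$h(0)\ge a(0,1)$. The statements on the $k$-ARI follow from~\eqref{eq:crit}. \qed
\end{pf}

\subsection{Proof of Thm.~\ref{thm:kalman}}
Two steps remain. We must bound the area~$a(\rho,r)$ using constant gains only, and we must find one value of~$\rho$ that suits all these gains. The first step uses random unitary gains. The following estimate is related to the inequality of \citet{dedieu} between mean and random exponents, and we include a direct proof.

\begin{Lemma}\label{lem:haar}
Let~$\Theta$ be a Haar-distributed~$p\times p$ unitary matrix. Then, for all~$M\in\C^{p\times p}$,
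\[
\Ex\,\cL(\Theta M)\ge\beta\sum_j\log^+(\vartheta\sigma_j(M))
\]
in each of the following cases:

(i) $\vartheta=(2p)^{-1/2}$ and~$\beta=1$;

(ii) $0<\vartheta<1$ and~$\beta=(1-\vartheta^2)^{p-1}/p$.
\end{Lemma}
\begin{pf}
By invariance of the Haar measure, we may assume that~$M=\diag(\sigma_1,\dots,\sigma_p)$. Fix~$l\in[1,p]$. Let~$\Theta_l$ and~$M_l$ be the leading~$l\times l$ blocks, and let~$D:=\diag(z_1I_l,z_2I_{p-l})$. Invariance and~\eqref{eq:jensen} give
\[
\Ex\,\cL(\Theta M)=\Ex\log|\det(I+\Theta DM)|
\]
whenever~$|z_1|=|z_2|=1$. The mean of this logarithm over~$z_2$ is at least its value at~$z_2=0$, which is~$\log|\det(I+z_1\Theta_lM_l)|$. The mean of the latter over~$z_1$ is~$\cL(\Theta_lM_l)$. Consequently,
\be\label{eq:minor}
\Ex\,\cL(\Theta M)\ge\Ex\log^+\big(\sigma_1\cdots\sigma_l|\det\Theta_l|\big).
\ee
Case~(ii) follows by taking~$l=1$, since an entry of~$\Theta$ has modulus at least~$\vartheta$ with probability~$(1-\vartheta^2)^{p-1}$.

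For case~(i), the first~$l$ columns of~$\Theta$ are distributed as~$Z(Z^*Z)^{-1/2}$, where~$Z$ is a standard complex Gaussian~$p\times l$ matrix. So~$|\det\Theta_l|^2$ is distributed as~$\det(Z_l^*Z_l)/\det(Z^*Z)$, where~$Z_l$ consists of the first~$l$ rows of~$Z$. By Gram--Schmidt orthogonalization, $\det(Z^*Z)$ is a product of gamma variables with shapes~$p,\dots,p-l+1$. For~$Z_l$ the shapes are~$l,\dots,1$. The logarithm of a gamma variable with shape~$j$ has mean~$H_{j-1}$ minus Euler's constant, where~$H_j:=\sum_{i=1}^j1/i$. Thus
\[
\Ex\log|\det\Theta_l|^2=\sum_{j=1}^l(H_{l-j}-H_{p-j})\ge-lH_{p-1}.
\]
Moreover, $H_{p-1}\le\int_{1/2}^{p-1/2}dt/t<\log(2p)$. Now apply~\eqref{eq:minor} with~$l$ equal to the number of singular values exceeding~$\sqrt{2p}$. If there are none, the claim is trivial. \qed
\end{pf}

We turn to the second step. By~\eqref{eq:Lmin}, condition~\eqref{eq:hyp} provides for each~$K$ a~$\rho>0$ with~$E_\rho(A-BKC)<k\rho$, but this~$\rho$ depends on~$K$. Harnack's inequality removes the dependence. For~$0<t<R$, consider the ellipse
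\[
\Omega:=\{z\in\C:|1+z|+|1-z|<2R/t\},
\]
which contains~$\pm1$. Let~$\kappa=\kappa(R/t)\ge1$ be a constant such that~$g(1)\le\kappa g(-1)$ for every nonnegative harmonic function~$g$ on~$\Omega$. If~$R/t\ge\sqrt{10}$, then~$\Omega$ contains the disc~$|z|<3$. In that case~$g(1)\le2g(0)\le4g(-1)$, and we take~$\kappa=4$.

\begin{Lemma}\label{lem:harnack}
Suppose that~\eqref{eq:hyp} holds, that~$2k\le n$, and that~$0<t<R$. Then there is a~$\rho>0$ such that
\[
E_\rho(A-BKC)<2\kappa k\rho
\]
for all complex~$K$ with~$\|K\|_2\le t$.
\end{Lemma}
\begin{pf}
Write~$\Lambda_j(K)$ for~$\Lambda_j(A-BKC)$, and let~$\psi(K):=-\Lambda_{2k}(K)$. Suppose that~$\|K\|_2\le R$, and put~$b:=-\re\lambda_k(A-BKC)$. Since~$\Lambda_k(K)<0$, we have~$b>0$, $\psi(K)>kb$, and~$\Lambda_j(K)<(k-j)b$ for~$j<k$. Hence~$\psi(K)>0$ and
\be\label{eq:sandwich}
(\Lambda_j(K))_+\le\frac{k-j}k\,\psi(K)\quad\text{for all }j<k .
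\ee
Let~$K_1$ minimize~$\psi$ on the ball~$\|K\|_2\le t$, and set~$\rho:=\psi(K_1)/(2k)>0$. Fix~$K$ in this ball. By~\eqref{eq:Emax}, we must show that~$\Lambda_j(K)+j\rho<2\kappa k\rho$ for all~$j\in[0,n]$.

This is clear for~$j=0$. For~$k\le j<2k$ it follows from~$\Lambda_j(K)<0$. For~$j\ge2k$ it follows from~$\Lambda_j(K)/j\le\Lambda_{2k}(K)/(2k)\le-\rho$.

It remains to treat~$1\le j<k$. Let
\[
K(z):=\tfrac{1+z}2K+\tfrac{1-z}2K_1 ,
\]
so that~$\|K(z)\|_2\le R$ on the closure of~$\Omega$. Along~$K(z)$, the left side of~\eqref{eq:sandwich} is subharmonic and the right side is superharmonic. Let~$g\ge0$ be the harmonic function on~$\Omega$ with the same boundary values as the left side. By the maximum principle, $g$ lies between the two sides throughout~$\Omega$. Therefore
\begin{align*}
\Lambda_j(K)&\le g(1)\le\kappa g(-1)\\
&\le\kappa\frac{k-j}k\psi(K_1)=2\kappa(k-j)\rho .
\end{align*}
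Adding~$j\rho<2\kappa j\rho$ gives the claim. \qed
\end{pf}

We are ready to prove Thm.~\ref{thm:kalman}.
\begin{pf}
Assume that~$m=q=p$. We first choose~$r>1$ and a pair~$(\vartheta,\beta)$ from Lemma~\ref{lem:haar} such that~$t:=r/\vartheta<R$. This is possible for every~$R>1$: use case~(ii) with~$r=R^{1/3}$ and~$\vartheta=1/r$. Define
\[
c:=\frac{2\kappa(R/t)}{\beta}\cdot\frac{r+1}{r-1}.
\]
This constant depends only on~$R$ and~$p$. If~$R\ge9\sqrt p$, use instead case~(i) with~$r=2$. Then~$t=\sqrt{8p}$ and~$(R/t)^2\ge81/8>10$, so~$\kappa=4$ and~$c=24$.

Since~$c>2$, there is nothing to prove unless~$2k\le n$. Take~$\rho$ from Lemma~\ref{lem:harnack}. Apply Lemma~\ref{lem:mean} to the constant feedback~$\Delta=\Theta$ on the circle of radius~$t$, and average over~$\Theta$. With Lemmas~\ref{lem:harnack} and~\ref{lem:haar}, and since~$\beta\le1$, this gives
\begin{align*}
2\kappa k\rho&>\Ex\,E_\rho(A-tB\Theta C)\\
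&=E_\rho(A)+\frac1{2\pi}\int_\R\Ex\,\cL\big(t\Theta G(\ii\omega-\rho)\big)\,d\omega\\
&\ge\beta\,a(\rho,r).
\end{align*}
By Thm.~\ref{thm:area}, $h(\rho)\le\frac{r+1}{r-1}a(\rho,r)<ck\rho\le\ell\rho$. By~\eqref{eq:crit}, the $\ell$-ARI is solvable. \qed
\end{pf}

\subsection{Proof of Prop.~\ref{prop:sharp}}
\begin{pf}
(a) We use a standard perturbation fact. Let~$D$ be real and diagonal, and let~$M^\circ$ be obtained from~$M$ by zeroing the entries~$M_{ij}$ with~$D_{ii}\ne D_{jj}$. Let~$W_{ij}:=M_{ij}/(\ii(D_{ii}-D_{jj}))$ at these positions, and~$W_{ij}:=0$ elsewhere. Conjugation by~$I+W/\omega$ turns~$\ii\omega D+M$ into~$\ii\omega D+M^\circ+O(1/\omega)$ as~$\omega\to\infty$. If~$M^\circ$ is normal, then so is~$\ii\omega D+M^\circ$. By the Bauer--Fike theorem and continuity, the real parts of the eigenvalues of~$\ii\omega D+M$ then converge to those of~$M^\circ$, uniformly for bounded~$M$.

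Let~$d:=p/4$. For~$j,l\in[1,d]$, put~$\omega_{jl}:=((j-1)d+l)\omega$, and let~$\omega_0:=d^2\omega$. Consider the system with complex variables
\begin{align*}
\dot x_{jl}&=(\ii\omega_{jl}-\tfrac12)x_{jl}+u_j,& y_l&=\textstyle\sum_jx_{jl},\\
\dot x'_{jl}&=(\ii\omega_{jl}+\ii\omega_0-\tfrac12)x'_{jl}+u'_l,& y'_j&=\textstyle\sum_lx'_{jl}.
\end{align*}
Separating real and imaginary parts gives a real system with~$n=4d^2$ and~$m=q=4d$.

To verify~\eqref{eq:hyp}, use these variables and their conjugates, divided by~$\sqrt2$, as coordinates for the complexified real system. This change is unitary in the state, input and output spaces. Now~$A$ is diagonal, and the imaginary parts of its entries are distinct multiples of~$\omega$. Each state is attached to one input and one output, and different states have different input-output pairs. So the diagonal entries of~$BKC$ are entries of~$K$ in different positions. The Frobenius norm of~$K$ is at most~$R\sqrt p$. The perturbation fact and the Cauchy--Schwarz inequality give
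\[
\Lambda_k(A-BKC)\le-k/2+R\sqrt{kp}+o(1),
\]
uniformly for~$\|K\|_2\le R$. Since~$k>4pR^2$, \eqref{eq:hyp} holds for large~$\omega$.

Next apply the feedback~$u=e^{-\ii\omega_0t}y'$, $u'=e^{\ii\omega_0t}y$. It is a linear isometry for each~$t$, and so is admissible. The isometric substitution~$z_{jl}:=e^{-\ii\omega_0t}x'_{jl}$ gives the LTI system
\begin{align*}
\dot x_{jl}&=(\ii\omega_{jl}-\tfrac12)x_{jl}+\textstyle\sum_iz_{ji},\\
\dot z_{jl}&=(\ii\omega_{jl}-\tfrac12)z_{jl}+\textstyle\sum_ix_{il}.
\end{align*}
Here~$M^\circ$ consists of~$d^2$ blocks~$\left[\begin{smallmatrix}-1/2&1\\1&-1/2\end{smallmatrix}\right]$. For large~$\omega$ there are thus~$d^2$ eigenvalues with real parts close to~$1/2$. Their invariant subspace has real dimension~$2d^2=p^2/8$, and volumes in it grow exponentially. So the constant in Thm.~\ref{thm:kalman} must satisfy~$ck>p^2/8$, and~$k\le5pR^2$ gives the stated bound.

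(b) Consider~$\ddot y+b\dot y+y=\varepsilon u$, with~$b>0$ and~$0<\varepsilon<1/R$. It is asymptotically stable for every real constant gain of modulus at most~$R$. For~$\Phi(t,y)=y\cos2t$ and~$b=0$ we get the Mathieu equation at its principal resonance, which has a Floquet exponent with real part~$\varepsilon/4+o(\varepsilon)$. So for small~$\varepsilon$, and then small~$b>0$, some solution grows at an exponential rate~$\mu>0$. Append~$n-2$ uncoupled states, each decaying at the rate~$\mu/n$. Stability for constant gains is preserved, while some $(n-1)$-dimensional volume grows at the rate~$2\mu/n$. \qed
\end{pf}

\section{An application: networks of identical nodes}\label{sec:app}
Consider~$d$ copies of a single-input single-output system~$(A_0,B_0,C_0)$ with transfer function~$G_0$, coupled according to
\be\label{eq:net}
\dot x_j=A_0x_j+B_0\,(Wf(t,y))_j,\qquad y_j=C_0x_j,
\ee
for~$j\in[1,d]$. Here~$W\in\R^{d\times d}$, and~$f$ is continuously differentiable with~$\|\partial f/\partial y\|_2\le L$ for some~$L>0$. This is a Lurie system with
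\[
(A,B,C)=(I\otimes A_0,\ LW\otimes B_0,\ I\otimes C_0)
\]
and the admissible nonlinearity~$\Phi=-f/L$. Its transfer function is~$G=LG_0W$. Let~$\gamma_j:=L\sigma_j(W)$. For~$G_0(s)=1/(s+\alpha)$ we obtain the Hopfield-type network studied by \citet{oom22}.

\begin{Corollary}\label{cor:net}
(a) For the network~\eqref{eq:net}, Thm.~\ref{thm:kalman} holds with~$R=7$ and~$c=24$, whatever the number and the order of the nodes.

(b) Let the nodes be minimal realizations of~$G_0(s)=(s+\alpha)^{-\nu}$, with~$\alpha>0$ and~$\nu\in\{1,2\}$. For~$k\in[1,d]$, the $k$-ARI is solvable if and only if
\be\label{eq:netcond}
\sum_{j=1}^k\gamma_j^{1/\nu}<k\alpha .
\ee
If~\eqref{eq:netcond} fails, then~\eqref{eq:net} is not $k$-contractive for some linear time-invariant~$f$ of norm~$L$.
\end{Corollary}

\begin{Remark}
For~$\nu=1$, the condition of \citet{oom22} takes the form~$\sum_{j=1}^k\gamma_j^2<k\alpha^2$. It implies~\eqref{eq:netcond} by the Cauchy--Schwarz inequality. In this case the sufficiency of~\eqref{eq:netcond} for $k$-contraction can also be read directly from the singular values of the Jacobian of~$Wf$.
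\end{Remark}

\begin{pf}
Let~$W=O_1\Sigma O_2^T$ be a singular value decomposition, and let~$\Theta:=O_2O_1^T$.

(a) The eigenvalues of~$\Theta G$ are~$\gamma_jG_0$, and their moduli are the singular values of~$G$. By Lemma~\ref{lem:mean}, $a(\rho,2)$ is the mean of~$E_\rho(A-zB\Theta C)$ over~$|z|=2$. We may assume that~$2k\le n$. Since~$7/2>\sqrt{10}$, Lemma~\ref{lem:harnack} with~$t=2$ gives a~$\rho>0$ with~$a(\rho,2)<8k\rho$. Thm.~\ref{thm:area} then gives~$h(\rho)<24k\rho$.

(b) Orthogonal changes of the state, input and output turn~$(A,B,C)$ into the direct sum of the systems~$(A_0,\gamma_jB_0,C_0)$. Let~$h_\gamma$ be the function~$h$ of~$(A_0,\gamma B_0,C_0)$. Block diagonal matrices~$Q$ give~$h\le\sum_jh_{\gamma_j}$, and diagonal feedbacks in~\eqref{eq:dual} give the reverse inequality. So~$h=\sum_jh_{\gamma_j}$.

Put~$\mu:=\rho-\alpha$. For~$\nu=1$, minimizing over scalar~$Q$ gives~$h_\gamma(\rho)=(\mu+\gamma)_+$. For~$\nu=2$ we claim that
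\be\label{eq:second}
h_\gamma(\rho)=\Big(\mu+\sqrt{\gamma+(\mu_+)^2}\Big)_+ .
\ee
For~$\gamma=0$ this follows from~\eqref{eq:dual}, so let~$\gamma>0$. Use the node state~$(y,\dot y+\alpha y)$, and let~$Q=\diag(w^{-1/2},w^{1/2}/\gamma)$ with~$w>0$. The eigenvalues of~$S(Q)+\rho I$ are then~$\mu+(w\pm\gamma/w)/2$. Taking~$w=\sqrt{\gamma+(\mu_+)^2}-\mu_+$ shows that~$h_\gamma$ is at most the right side of~\eqref{eq:second}.

This value is attained by a feedback. If~$\mu\le0$, then~$\Delta=-1$ gives a closed-loop pole at~$s+\rho=\mu+\sqrt\gamma$. If~$\mu>0$, then
\[
\Delta(s)=-\frac{s+\rho-\mu}{s+\rho+\mu}
\]
belongs to~$\cB_\rho$, and gives poles at~$s+\rho=\mu$ and~$s+\rho=\sqrt{\gamma+\mu^2}$. This proves~\eqref{eq:second}.

For both values of~$\nu$ we thus have~$h_\gamma(\rho)\ge(\mu+\gamma^{1/\nu})_+$, with equality when~$\mu\le0$. Hence
\[
h(\rho)-k\rho\ge\sum_{j=1}^k\gamma_j^{1/\nu}-k\alpha ,
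\]
with equality at~$\mu=-\gamma_k^{1/\nu}$. Now~\eqref{eq:rate} gives the criterion~\eqref{eq:netcond}. Finally, for~$f(y)=L\Theta y$ the closed loop has the eigenvalues~$\gamma_j^{1/\nu}-\alpha$, $j\in[1,d]$, and this proves the last assertion. \qed
\end{pf}

\begin{Example}\label{ex:gap}
Take~$\nu=2$, $\gamma=1$ and~$\mu>0$. For a single node, constant complex gains of modulus at most one give~$E_\rho\le\max\{\mu+1,2\mu\}$. This is less than the value~$\mu+\sqrt{1+\mu^2}$ in~\eqref{eq:second}, so dynamic feedback is needed in Thm.~\ref{thm:brl}.

Accordingly, the $k$-ARI is not necessary for $k$-contraction under all memoryless nonlinearities. Take two such nodes, with~$W=I$ and~$L=1$. By~\eqref{eq:second}, $\inf_\rho(h(\rho)-3\rho)=\sqrt3-3\alpha$, so the $3$-ARI is solvable exactly when~$\alpha>1/\sqrt3$. In the coordinates~$(y,\dot y+\alpha y)$, however, the symmetric part of the Jacobian has the eigenvalues~$-\alpha\pm\frac12\sigma_j(I+\partial f/\partial y)$, $j=1,2$. The three largest have a sum of at most~$1-3\alpha$. So the network is already $3$-contractive for~$\alpha>1/3$.
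\end{Example}

\section{Conclusion}
For standard contraction of Lurie systems, testing constant complex gains, testing the frequency response and solving a Riccati inequality are equivalent. We showed that the last two remain equivalent for every~$k$, with a Pick matrix test replacing the pointwise test for minimal systems. The first remains equivalent to them up to factors in the gain and in~$k$ that do not depend on the state dimension. If the factor in~$k$ is to be an absolute constant, then the factor in the gain must be of order~$\sqrt p$, and this order suffices.

We did not optimize the constants~$9$ and~$24$. We also do not know the best factor in~$k$ for a single memoryless nonlinearity. Finally, our results use only a norm bound on~$J_\Phi$. Whether the diagonal structure of the nonlinearity in neural networks can be exploited in a similarly sharp way remains open.

\end{document}
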